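\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{observation}[definition]{Observation}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\hd}{HD}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\title{Dimension-Free Bounds on Spurious Halfspace Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The known uniform error bounds for halfspace depth say nothing once the dimension is comparable to the sample size $n$, and central points can then look like outliers. We ask about the opposite error: how deep can an outlier look? We show that, for every distribution in every dimension, with high probability no point of sufficiently small depth has sample depth above $(1+o(1))/\sqrt n$. This is sharp, including the constant. For standardized distributions whose projections have bounded densities, we also give an explicit error probability that does not involve the dimension. It shows that points of depth at most $\alpha$ have sample depth at most about $1/\ln(1/\alpha)$, which is sharp up to an iterated logarithm.
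\end{abstract}
\maketitle

\section{Introduction}

Halfspace depth \cite{Tukey} ranks the points of $\R^d$ from outlying to central. It is computed from a sample, while the quantity of interest is usually the depth for the distribution behind the sample. Throughout, halfspaces are closed.

\begin{definition}
Let $X$ be a random vector in $\R^d$, and let $X^{(n)}=(X_1,\dots,X_n)$ consist of independent copies of $X$. The \emph{depth} and the \emph{sample depth} of $q\in\R^d$ are
$$
\hd(q;X)=\inf_{H\ni q}\Pr(X\in H)\qquad\text{and}\qquad \hd(q;X^{(n)})=n^{-1}\min_{H\ni q}\#\{i:X_i\in H\},
$$
where $H$ ranges over halfspaces. The \emph{spurious depth} at level $\alpha>0$ is
$$
S_\alpha=\max\{\hd(q;X^{(n)}) : q\in\R^d,\ \hd(q;X)\le\alpha\}.
$$
\end{definition}

Under Lipschitz and tail conditions, Burr and Fabrizio \cite{BF} bound the probability that the two depths differ somewhere by more than $\varepsilon$ by $Cn^{\frac32(d-1)}e^{-2n\varepsilon^2}$. This treats underestimation and overestimation together. For underestimation, the dimension must appear, since the center of a normal distribution has depth $1/2$ and, when $d\ge n$, sample depth $0$. We ask whether the dimension and the Lipschitz conditions are needed to prevent a shallow point from looking deep, that is, to bound $S_\alpha$. Our first result makes no assumption on the distribution.

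\begin{theorem}\label{thm:free}
\begin{enumerate}
\item For every $n$ and $\delta>0$, there is an $\alpha>0$ such that, for every $d$ and every random vector $X$ in $\R^d$,
$$
\Pr\left(nS_\alpha\le\min\left\{\lfloor d/2\rfloor,\ \sqrt n+2n^{1/4}+1\right\}\right)\ge1-\delta .
$$
\item If $n$ exceeds an absolute constant, then for every $d$ and every $\alpha>0$, there is a random vector $X$ in $\R^d$ such that
$$
\Pr\left(nS_\alpha\ge\min\left\{\lfloor d/2\rfloor,\ \sqrt n-15n^{1/4}\sqrt{\ln n}\right\}\right)\ge1-\frac1n .
$$
\end{enumerate}
\end{theorem}

Thus the effect of the dimension stops growing at $d\approx2\sqrt n$. A sample depth slightly above $1/\sqrt n$ certifies a positive lower bound on the true depth that is valid for all distributions, even when the point is chosen after seeing the data. A sample depth slightly below $1/\sqrt n$ certifies no such bound.

Our proof gives no explicit value for $\alpha$. Under one of the conditions in \cite{BF}, Lipschitz continuity in projection, we obtain an explicit bound in which $\alpha$ need not shrink as $n$ grows.

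\begin{theorem}\label{thm:lip}
Let $X$ have mean zero and identity covariance, and suppose that $\langle u,X\rangle$ has a density bounded by $L\ge1$ for every unit vector $u$. There is an absolute constant $C$ such that, for $0<\alpha\le1/4$ and $2/n\le\beta\le1$,
$$
\Pr(S_\alpha\ge\beta)\le\left(C\beta^{-2}\alpha^{\beta/8}\ln\frac L\alpha\right)^n .
$$
\end{theorem}

In Section \ref{sec:background}, we reformulate depth and review earlier estimates, and in Section \ref{sec:tools}, we collect tools from Ramsey theory and the theory of ordered fields. Section \ref{sec:main} contains the upper bounds. Section \ref{sec:examples} contains the lower bounds, including Theorem \ref{thm:free}(2), and Section \ref{sec:conclusion} records what remains open.

\section{Background on Halfspace Depth and its Overestimation}\label{sec:background}

\subsection{Equivalent Descriptions of Sample Depth}
We write $[n]=\{1,\dots,n\}$. The following description is a standard consequence of the separation theorem.

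\begin{observation}\label{obs:hull}
For an integer $j\ge1$, we have $n\hd(q;X^{(n)})\ge j$ if and only if $q$ lies in the convex hull of $\{X_i:i\notin B\}$ for every $B\subseteq[n]$ with $|B|<j$.
\end{observation}

We also use homogeneous coordinates. Replacing $x$ by $(x,1)$ turns affine functions into linear functionals. Conversely, vectors of $\R^{d+1}$ on which a linear functional $\chi$ is positive can be scaled onto the hyperplane $\{\chi=1\}\cong\R^d$, and this changes the sign of no linear functional. Probability spaces are taken to be complete, so that $S_\alpha$ is measurable.

\subsection{Prior Estimates}
Uniform consistency of sample depth is proved in \cite{DG} by comparing the empirical and true measures of all halfspaces. The bound in \cite{BF} also passes through this comparison, and sharp forms of it for Vapnik--\v Chervonenkis classes appear in \cite{Talagrand}. Its relative form \cite{LLS} gives $S_\alpha=O(\alpha+d\ln(n/d)/n)$ with high probability when $n\ge2d$. Kontorovich and Larsen \cite{KL} recently showed that the relative bounds are tight for halfspaces. For level sets of depth, see \cite{Brunel}, and for the degeneracy of depth in high dimensions, see \cite{DGC}. Hayakawa, Lyons, and Oberhauser \cite{HLO} treat the opposite direction to ours without distributional assumptions: a point of depth $\alpha$ is likely to lie in the convex hull of $O(d/\alpha)$ sample points.

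We know of no earlier nontrivial bound on $S_\alpha$ that is independent of $d$, and a comparison over all halfspaces cannot give one. Indeed, for a continuous distribution on the curve $(t,t^2,\dots,t^d)$, any $\lfloor d/2\rfloor$ sample points lie in a halfspace of probability zero. The upper bound $\lfloor d/2\rfloor$ in Theorem \ref{thm:free} is the familiar exponent in the count of small subsets cut off by halfspaces \cite{CS}. The new content is the ceiling at $\sqrt n$ and the matching construction.

\section{Additional Tools}\label{sec:tools}

\subsection{Ramsey Theory for Boxes}
A \emph{box of side $m$} is a product of $n$ sets of $m$ integers each.

\begin{lemma}[Erd\H os \cite{Erdos}]\label{lem:erdos}
Given $n$, $m$, and $\delta>0$, if $M$ is large enough, then every subset of $[M]^n$ with at least $\delta M^n$ elements contains a box of side $m$.
\end{lemma}

\begin{lemma}[Fishburn and Graham \cite{FG}; see also \cite{BST}]\label{lem:FG}
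Given $n$ and $m$, let $M$ be large enough, and let $\gamma$ map $[M]^n$ to a linearly ordered set. Then there are a box of side $m$, an index $i$, and a sign $\epsilon\in\{\pm1\}$ such that $\gamma(s)\le\gamma(s')$ for all $s,s'$ in the box with $\epsilon s_i>\epsilon s_i'$.
\end{lemma}

The cited theorem finds a box on which an injective function is lexicographically monotone. To obtain Lemma \ref{lem:FG}, break ties arbitrarily and let $i$ be the leading coordinate.

\subsection{Ordered Fields}
Two nonzero elements of an ordered field are \emph{comparable} if the absolute value of their ratio lies in $[1/m,m]$ for some $m\in\N$.

\begin{lemma}\label{lem:basis}
Every ordered field is contained in an ordered field $\F$ with the following property. If $\K\supseteq\F$ is an ordered field, then every finite-dimensional $\F$-subspace of $\K$ has a basis of positive elements $\rho_1,\dots,\rho_p$ such that no ratio $\rho_c/\rho_{c'}$ with $c\ne c'$ is comparable to an element of $\F$.
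\end{lemma}
\begin{proof}
Every ordered field embeds in a field $\F$ of Hahn series with real coefficients \cite{CD}. This field is maximally complete for the natural valuation, whose values are the comparability classes. By a theorem of Baur \cite{Baur} (see also \cite[Proposition 12.1]{HHM}), a finite-dimensional subspace of a valued extension of a maximally complete field has a separated basis. This means that every nonzero sum $\sum a_c\rho_c$ with $a_c\in\F$ is comparable to $\max|a_c\rho_c|$.

Suppose that $\rho_c$ is comparable to $a\rho_{c'}$ for some $a\in\F$. Let $r\in\R\subseteq\F$ be the real number infinitely close to their ratio. Then $\rho_c-ra\rho_{c'}$ violates separation.
\end{proof}

\subsection{Generic Indices}
Fix a nonprincipal ultrafilter on $\N$, and let ``for most $t$'' mean ``for all $t$ in some member of the ultrafilter.'' A statement about an ordered list of variables $t_1,\dots,t_r\in\N$ holds \emph{generically} if for most $t_1$, for most $t_2$, \dots, for most $t_r$, it holds. This defines an ultrafilter on $\N^r$. Inserting unused variables into the list does not affect whether a statement holds generically, and $t_1<\dots<t_r$ holds generically. Applying these facts to a long list of variables gives the following.

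\begin{observation}\label{obs:generic}
Given finitely many statements that hold generically, there are arbitrarily large finite subsets of $\N$ in which all increasing tuples of the appropriate lengths satisfy them.
\end{observation}

Two functions $\N^r\to\F$ are \emph{comparable} if, for some fixed $m\in\N$, they are generically nonzero and the absolute value of their ratio generically lies in $[1/m,m]$. For $s=(s_1,\dots,s_n)$, let $s^{(l)}$ be $s$ with $s_l$ replaced by a new variable $s_l'$, which is listed immediately after $s_l$.

\begin{lemma}\label{lem:constant}
Let $\gamma:\N^n\to\F$ be positive. If $\gamma(s)$ is comparable to $\gamma(s^{(l)})$ for every $l$, then $\gamma$ is comparable to a constant.
\end{lemma}
\begin{proof}
There is an $m$ such that, for generic $s_1,\dots,s_{n-1}$, we can pick $s_n$ for which $\gamma(s^{(n)})$ is within a factor $m$ of $\gamma(s)$ for most $s_n'$. The resulting value $\gamma(s)$ is a function of $s_1,\dots,s_{n-1}$ that is comparable to $\gamma$. It inherits the hypothesis because comparability is transitive, so the result follows by induction on $n$.
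\end{proof}

\section{Main Results}\label{sec:main}

Earlier bounds show that no halfspace of small probability contains many sample points. In high dimensions, such halfspaces exist. We show instead that each of their points lies in \emph{another} halfspace with few sample points. In both proofs, this halfspace is built from halfspaces that would have arisen had part of the sample been different.

\subsection{Arbitrary Distributions}
The proof of Theorem \ref{thm:free}(1) has three steps. (1) We resample each observation many times, which leads to a deterministic problem. (2) We pass to a configuration in which each functional is a sum of terms at separated scales. (3) We combine the coefficients of several functionals to cut off the point in question.

The use of Ramsey theory to separate scales follows the spirit of \cite{BM}. In the third step, the principle that one parameter can interfere with only one row is borrowed from the theory of dp-rank \cite{KOU}, and the use of coordinatewise minima comes from tropical convexity \cite{DS}.

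\begin{definition}
Let $j\ge1$. A \emph{$j$-array} with $n$ rows, indexed by a set $T$, consists of vectors $x_i(t)$, for $i\in[n]$ and $t\in T$, in a finite-dimensional space over an ordered field, together with a vector $q_s$ and a linear functional $f_s$ for each $s\in T^n$, such that:
\begin{enumerate}
\item[(A1)] $f_s(q_s)>0$, and $f_s(x_i(t))<0$ whenever $t\ne s_i$;
\item[(A2)] for every $B\subseteq[n]$ with $|B|<j$, the vector $q_s$ is a nonnegative combination of the $x_i(s_i)$ with $i\notin B$.
\end{enumerate}
Its \emph{length} is $|T|$, and the lists $(x_1(s_1),\dots,x_n(s_n))$ are its \emph{transversals}.
\end{definition}

Restricting a $j$-array to a box, and relabeling, gives a $j$-array.

\begin{lemma}\label{lem:array}
Given $n$, $m$, and $\delta>0$, there is an $\alpha>0$ with the following property. If $X$ takes values in $\R^d$ and $\Pr(nS_\alpha\ge j)\ge\delta$, then there is a $j$-array in $\R^{d+1}$ with $n$ rows and length $m$.
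\end{lemma}
\begin{proof}
Take $M$ from Lemma \ref{lem:erdos} for the density $\delta/2$, and let $\alpha=1/(4nM)$. Draw independent copies $X_{i,t}$ of $X$ for $i\in[n]$ and $t\in[M]$. Call $s\in[M]^n$ good if some $q$ has depth at least $j/n$ in the sample $(X_{i,s_i})_i$, and some affine function is positive at $q$ and negative at every $X_{i,t}$ with $t\ne s_i$.

With probability at least $\delta$, this sample has a point $q$ of sample depth at least $j/n$ in a halfspace of probability at most $2\alpha$. Given such a sample, all of the other points avoid that halfspace with probability at least $1-2nM\alpha=1/2$. In that case, enlarging the halfspace slightly shows that $s$ is good. Hence some outcome has at least $\delta M^n/2$ good indices, and these contain a box of side $m$. In homogeneous coordinates, Observation \ref{obs:hull} gives (A2).
\end{proof}

\begin{lemma}\label{lem:dimension}
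Let $j\ge2$. If there are arbitrarily long real $j$-arrays with $n$ rows, then there are arbitrarily long real $j$-arrays with at most $n$ rows and in dimension at most $n$.
\end{lemma}
\begin{proof}
Color $s$ by the set $I$ of indices $i$ for which $x_i(s_i)$ is in the span of the rest of the transversal. By Lemma \ref{lem:erdos}, we may assume that $I$ does not depend on $s$.

A vector $x_i(s_i)$ with $i\notin I$ occurs in no linear dependence of the transversal. It therefore has the same coefficient in every representation of $q_s$, and this coefficient is zero by (A2) with $B=\{i\}$. So we may delete the rows outside $I$. In every remaining transversal, each vector is in the span of the others. Changing one entry of a fixed transversal shows that its span contains every $x_i(t)$ with $i\in I$. We restrict the functionals to this span.
\end{proof}

The second step is the following normal form.

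\begin{proposition}\label{prop:normal}
Suppose that there are arbitrarily long $j$-arrays with $n$ rows in $\R^D$. Then, over some ordered field $\F$, there are a $j$-array with $n$ rows in $\F^D$ indexed by $\{-1,0,1\}$, functionals $\phi_1,\dots,\phi_p$ with $p\le D$, and positive coefficients $\rho_c(s)$ such that:
\begin{enumerate}
\item[(N1)] $f_s=\sum_c\rho_c(s)\phi_c$ for every $s$.
\item[(N2)] For each row $i$ and sign $\epsilon$, there is an index $\kappa(i,\epsilon)$ such that, whenever $s_i=\epsilon$, the term $\rho_c(s)\phi_c(x_i(0))$ with $c=\kappa(i,\epsilon)$ is negative and is at least $p^3$ times as large in absolute value as each other term.
\item[(N3)] For all $c\ne c'$, there are a row $i$ and a sign $\epsilon$ such that $\rho_c(s)/\rho_{c'}(s)\le\rho_c(0)/\rho_{c'}(0)$ whenever $s_i=\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
An ultraproduct of the given arrays contains a $j$-array indexed by $\N$ over an ordered field. Enlarge this field to $\F$ as in Lemma \ref{lem:basis}, which preserves (A1) and (A2). Let $\K$ be the ordered field of functions $\N^n\to\F$ modulo generic equality. The $D$ coordinates of $s\mapsto f_s$ are elements of $\K$. Applying Lemma \ref{lem:basis} to their span gives functionals $\phi_c$ and positive functions $\rho_c$ such that (N1) holds generically and no ratio $\rho_c/\rho_{c'}$ with $c\ne c'$ is comparable to a constant.

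Fix $i$ and $\epsilon$. Insert a variable $t$ into the list $s_1,\dots,s_n$, just before $s_i$ if $\epsilon=1$ and just after $s_i$ if $\epsilon=-1$. We claim that no two of the terms $\rho_c(s)\phi_c(x_i(t))$ are comparable. Otherwise, some ratio $\gamma(s)=\rho_c(s)/\rho_{c'}(s)$ is comparable to a function of $t$ alone. Then $\gamma(s^{(l)})$ is comparable to the same function for each $l$. (When $l=i$, we list $t$ before both $s_i$ and $s_i'$, or after both.) Lemma \ref{lem:constant} now makes $\gamma$ comparable to a constant, a contradiction.

It follows that one fixed term is generically at least $p^3$ times as large in absolute value as each of the others. This term is generically negative by (A1).

Apply Observation \ref{obs:generic} to these $2n$ statements and to (N1), and split the resulting set into $n$ consecutive blocks of equal size. Their product is an arbitrarily large box. Apply Lemma \ref{lem:FG} to each ratio $\rho_c/\rho_{c'}$ in turn, ending with a box of side $3$. Relabeling each side as $\{-1,0,1\}$, in increasing order, gives the result.
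\end{proof}

For the third step, fix such an array, and write $q=q_0$ and $x_i=x_i(0)$. Number the terms so that the first is the largest in the positive sum $f_0(q)=\sum_c\rho_c(0)\phi_c(q)$. After rescaling $q$ and each $f_s$, we may assume that $\phi_1(q)=1$ and that $\rho_1(s)=1$ for all $s$. Every term of the sum is then at most $1$, so
\begin{equation}\label{eq:terms}
\rho_c(0)\,|\phi_c(q)|\le p\qquad\text{for all }c .
\end{equation}
By (N3), each $c\ge2$ has a row $i_c$ and a sign $\epsilon_c$ such that $\rho_c(s)\le\rho_c(0)$ whenever $s_{i_c}=\epsilon_c$. We say that $c$ \emph{requests} the sign $\epsilon_c$ in row $i_c$. For $\cC\subseteq\{2,\dots,p\}$, define $\sigma=\sigma(\cC)\in\{\pm1\}^n$ by setting $\sigma_i=-1$ exactly when some member of $\cC$ requests $-1$ in row $i$.

\begin{proposition}\label{prop:combine}
For every $\cC\subseteq\{2,\dots,p\}$,
$$
j\le\lfloor|\cC|/2\rfloor+\max_{c\notin\cC\cup\{1\}}\#\{i:\kappa(i,\sigma_i)=c\},
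$$
where an empty maximum is $0$.
\end{proposition}
\begin{proof}
Let $E$ be the set of rows in which members of $\cC$ request both signs. Then $|E|\le\lfloor|\cC|/2\rfloor$. Let $\Sigma$ consist of the $s\in\{\pm1\}^n$ that agree with $\sigma$ outside $E$, and set
$$
r_c=\min_{s\in\Sigma}\rho_c(s).
$$
We have $r_1=1$. The request of each $c\in\cC$ is met by some $s\in\Sigma$, so $r_c\le\rho_c(0)$ for $c\in\cC$.

If there are indices outside $\cC\cup\{1\}$, let $c_0$ be one of them that maximizes $r_c|\phi_c(q)|$. Define
$$
g=\sum_c\mu_cr_c\phi_c,
$$
where $\mu_1=p^2$, the number $\mu_{c_0}=\pm p$ is chosen so that $\mu_{c_0}\phi_{c_0}(q)\ge0$, and all other $\mu_c$ equal $1$. The indices outside $\cC\cup\{1\}$ contribute a nonnegative total to $g(q)$, by the choice of $c_0$. Hence \eqref{eq:terms} gives $g(q)\ge p^2-(p-1)p>0$.

Now let $i\notin E$ and $c=\kappa(i,\sigma_i)$, and choose $s\in\Sigma$ with $\rho_c(s)=r_c$. Since $s_i=\sigma_i$, property (N2) gives $\phi_c(x_i)<0$ and, for $c'\ne c$,
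$$
r_{c'}|\phi_{c'}(x_i)|\le\rho_{c'}(s)|\phi_{c'}(x_i)|\le p^{-3}r_c|\phi_c(x_i)|.
$$
Every $|\mu_{c'}|$ is at most $p^2$, so $g(x_i)<0$ unless $c=c_0$. On the other hand, $g(q)>0$ and (A2) force $g(x_i)>0$ for at least $j$ rows.
\end{proof}

It remains to choose $\cC$.

\begin{corollary}\label{cor:count}
Under the hypothesis of Proposition \ref{prop:normal}, we have $j\le\lfloor(D-1)/2\rfloor$ and $j\le\sqrt n+2n^{1/4}+1$.
\end{corollary}
\begin{proof}
For the first bound, take $\cC=\{2,\dots,p\}$.

For the second, let $\cC_a$ be the set of $c\ge2$ such that $\kappa(i,1)=c$ for more than $a$ rows. Then $\sum_{a\ge0}|\cC_a|\le n$, whereas $\sum_{0\le a\le\sqrt n}2(\sqrt n-a)\ge n$. So there is an integer $a\ge0$ with
$$
a+|\cC_a|/2\le\sqrt n .
$$
Let $b=\lceil n^{1/4}\rceil$, and start with $\cC=\cC_a$. As long as some $c\notin\cC\cup\{1\}$ has more than $b$ rows with $\sigma_i=-1$ and $\kappa(i,-1)=c$, add it to $\cC$ and update $\sigma$.

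The set of rows with $\sigma_i=-1$ only grows, and it has at most $|\cC|$ elements. Different added indices account for disjoint sets of these rows. At the end, therefore, $(b+1)(|\cC|-|\cC_a|)\le|\cC|$, which means that $|\cC|\le(1+1/b)|\cC_a|$. Proposition \ref{prop:combine} gives
$$
j\le\left(1+\frac1b\right)\frac{|\cC_a|}2+a+b\le\sqrt n+\frac{\sqrt n}b+b\le\sqrt n+2n^{1/4}+1 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(1)]
Let $j$ be the least integer greater than $\sqrt n+2n^{1/4}+1$. By Lemma \ref{lem:dimension} and Corollary \ref{cor:count}, there is an $m$ such that no real $j$-array with $n$ rows has length $m$, in any dimension. By Corollary \ref{cor:count}, we can increase $m$ so that, for each of the finitely many $d\le2j$, there is also no $(\lfloor d/2\rfloor+1)$-array in $\R^{d+1}$ with $n$ rows and length $m$. Now take $\alpha$ from Lemma \ref{lem:array}.
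\end{proof}

\subsection{Distributions that are Lipschitz in Projection}
We now assume the hypotheses of Theorem \ref{thm:lip}. Hyperplanes have probability zero. If $n\le d+1$, the sample is therefore affinely independent almost surely, and every sample depth is at most $1/n<\beta$. So we assume that $d+1\le n$, and we set
$$
b=\lfloor\beta n/2\rfloor\ge\beta n/4,\qquad\eta=\frac{b^2}{25n^2},\qquad\tau=\frac{\alpha^2}L .
$$
We first count the approximate values that affine functions can take on the sample. We then empty a halfspace $b$ points at a time, by an argument related to sample compression \cite{LW}. Finally, we restore $q$ to the halfspace at the cost of one group of $b$ points.

Let $\psi(z)=\ln(1+|z|/\tau)/\ln(1+\eta)$. Partition $\R$ into \emph{cells} according to whether $z\ge0$ and to the value of $\lfloor\psi(z)\rfloor$. If $z$ and $z'$ lie in the same cell, then
\begin{equation}\label{eq:cell}
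|z-z'|\le\eta(|z|+\tau).
\end{equation}
The \emph{pattern} of an affine function $f$ is the list of cells containing $f(X_1),\dots,f(X_n)$.

\begin{lemma}\label{lem:patterns}
The expected number of patterns of affine functions with $\E f(X)^2=1$ is at most $(C_0\eta^{-1}\ln(L/\alpha))^n$, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $A$ be the matrix with rows $(X_i,1)$. The vectors of values in question are $Aa$ for unit vectors $a\in\R^{d+1}$. Put $Q=I+A^TA/n$, and take a maximal set of unit vectors whose mutual distances exceed $1$ in the norm $(a^TQa)^{1/2}$. In this norm, the balls of radius $1/2$ around them are disjoint, and they lie in the Euclidean ball of radius $3/2$. So the set has at most $3^{d+1}(\det Q)^{1/2}$ elements.

The rows of $A$ are independent and have second moment matrix $I$. By the Cauchy--Binet formula, each $k\times k$ principal minor of $A^TA/n$ has expectation $\binom nkk!/n^k\le1$. Hence $\E\det Q\le2^{d+1}$, and our bound on the size of the set has expectation at most $5^n$.

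Every unit vector $a$ has an $a'$ in the set with $\|Aa-Aa'\|_2\le\sqrt n$. Rounding the entries of $Aa-Aa'$ down gives an integer vector of $\ell_1$-norm at most $2n$, and there are at most $2^n\binom{3n}n\le16^n$ such vectors. This vector and $a'$ confine each entry of $Aa$ to an interval of length $1$. Such an interval meets at most $2(\psi(1)+2)=O(\eta^{-1}\ln(L/\alpha))$ cells.
\end{proof}

Fix an enumerated countable dense subset $\mathcal F$ of the set of affine functions satisfying $\E f(X)^2=1$ and $\Pr(f(X)\ge0)\le2\alpha$.

\begin{lemma}\label{lem:start}
If $\hd(q;X)\le\alpha$, then $f(q)>\tau$ for some $f\in\mathcal F$.
\end{lemma}
\begin{proof}
Since hyperplanes are null, the infimum defining depth is attained. So there is a unit vector $u$ with $\Pr(\langle u,X\rangle\ge\langle u,q\rangle)\le\alpha$. Cantelli's inequality gives $\langle u,q\rangle\ge-1$. Let $t=\min\{\langle u,q\rangle,\alpha^{-1/2}\}-\alpha/L$, so that $|t|\le\alpha^{-1/2}$. Chebyshev's inequality and the density bound give $\Pr(\langle u,X\rangle\ge t)\le2\alpha$. The function $(\langle u,x\rangle-t)/\sqrt{1+t^2}$ is at least $\alpha^{3/2}/(\sqrt2L)>\tau$ at $q$, and we approximate it by a member of $\mathcal F$.
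\end{proof}

For $B\subseteq[n]$ with $|B|=b$, the \emph{$B$-representative} of $f\in\mathcal F$ is the first member of $\mathcal F$ whose pattern agrees with that of $f$ outside $B$. Call the sample \emph{regular} if, for every such $B$, every $B$-representative is nonnegative at fewer than $b/2$ of the points $X_i$ with $i\in B$.

\begin{proposition}\label{prop:chain}
If the sample is regular, then $nS_\alpha<2b$.
\end{proposition}
\begin{proof}
Let $\hd(q;X)\le\alpha$, and choose $f_0\in\mathcal F$ with $f_0(q)>\tau$. Write $R_l=\{i:f_l(X_i)\ge0\}$. As long as $|R_{l-1}|\ge b$, choose $B_l\subseteq R_{l-1}$ of size $b$, and let $f_l$ be the $B_l$-representative of $f_{l-1}$. Then $R_l\subseteq R_{l-1}$, and regularity gives $|R_l|\le|R_{l-1}|-b/2$. The process stops after $m\le2n/b$ steps, with $|R_m|<b$. If $m=0$, we are done. Otherwise, set
$$
g=2f_m-\frac1m\sum_{l=0}^{m-1}f_l-\tau .
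$$

Fix $i\notin R_m$, write $z_l=f_l(X_i)$, and let $k$ be the first index with $z_k<0$. For $l>k$, we have $i\notin B_l$, so $z_{l-1}$ and $z_l$ share a cell. Since $(1+\eta)^m\le3/2$, inequality \eqref{eq:cell} gives $|z_l|+\tau\le\frac32(|z_m|+\tau)$ for all $l\ge k$. Therefore
$$
g(X_i)\le-\frac12(|z_m|+\tau)-\frac1m\sum_{l<k}|z_l| .
$$
In particular, $g(X_i)<0$ and $|z_l|+\tau\le3m|g(X_i)|$ for every $l$. Using \eqref{eq:cell} again,
\begin{equation}\label{eq:small}
|(f_l-f_{l-1})(X_i)|\le3m\eta\,|g(X_i)|\qquad\text{for }i\notin R_m\cup B_l .
\end{equation}

Choose $l$ to maximize $\Delta=|(f_l-f_{l-1})(q)|$. Any two of the values $f_0(q),\dots,f_m(q)$ differ by at most $m\Delta$, so $g(q)\ge f_0(q)-2m\Delta-\tau>-2m\Delta$. Hence one of the two functions $g\pm2m(f_l-f_{l-1})$ is positive at $q$. Since $6m^2\eta<1$, inequality \eqref{eq:small} shows that both are negative at $X_i$ for all $i\notin R_m\cup B_l$. So $q$ lies in a halfspace with fewer than $2b$ sample points.
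\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
For fixed $B$, the set of $B$-representatives is determined by the $X_i$ with $i\notin B$, and it is no larger than the set of patterns. Given these $X_i$, each representative is nonnegative at $b/2$ or more of the remaining points with probability at most $2^b(2\alpha)^{b/2}$. By Lemma \ref{lem:patterns} and a union bound over $B$, the sample fails to be regular with probability at most
$$
2^n\left(C_0\eta^{-1}\ln(L/\alpha)\right)^n2^b(2\alpha)^{b/2}.
$$
The theorem follows from Proposition \ref{prop:chain}, since $\beta n/4\le b\le\beta n/2$ and $\eta\ge\beta^2/400$.
\end{proof}

Taking $\beta$ to be a large multiple of $\ln\ln(L/\alpha)/\ln(1/\alpha)$ gives a simpler form.

\begin{corollary}\label{cor:lip}
Under the hypotheses of Theorem \ref{thm:lip}, with probability at least $1-e^{-n}$,
$$
S_\alpha\le\max\left\{\frac2n,\ C'\,\frac{\ln\ln(L/\alpha)}{\ln(1/\alpha)}\right\},
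$$
where $C'$ is an absolute constant.
\end{corollary}

Depth is affine invariant, and a log-concave density on $\R$ with unit variance is at most $1$ \cite{LV}. So the corollary holds with $L=1$ for every log-concave distribution in every dimension.

\section{Examples}\label{sec:examples}

The first example proves Theorem \ref{thm:free}(2). As in \cite{KL}, it uses convex curves in independent planes, so that one halfspace can cut a short arc from each. The rest of the construction places a deep point in that halfspace.

\begin{example}
Let $\alpha\le1$, $\lambda=3n^{1/4}\sqrt{\ln n}$, and $j=\min\{\lfloor d/2\rfloor,\lceil\sqrt n-5\lambda\rceil\}$. We may assume that $j\ge1$. We construct a distribution in $\R^{2j}$. Embedding it in $\R^d$ changes neither depth of any point of $\R^{2j}$.

\emph{The distribution.} Take $3j$ vectors in $(-1,1)^{2j}$, any $2j$ of which are linearly independent, and let $\Xi$ consist of these vectors and their negatives. For each $a\ne0$, at least $j$ members $\xi$ of $\Xi$ satisfy $\langle a,\xi\rangle>0$. By compactness, there is an $A>0$ such that at least $j$ members satisfy $\langle a,\xi\rangle\ge1$ whenever $\|a\|_\infty\ge A$. For $i=j,j-1,\dots,1$, define
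$$
w_i=1+2A\sum_{l>i}w_lT_l^2,\qquad T_i=(2jw_i)^{1/\alpha}.
$$
We work in homogeneous coordinates, with basis $e_0,e_1^\pm,\dots,e_j^\pm$, and we write $y_i(t)=te_i^++t^{-1}e_i^-$. The distribution has the following $9j$ components, each with a \emph{quota}:
\begin{itemize}
\item an atom at each $e_i^\pm$, with quota $j-i+1$;
\item an atom at $z_\xi=-e_0+\sum_i(\xi_i^+e_i^++\xi_i^-e_i^-)/T_i$ for each $\xi=(\xi_i^\pm)\in\Xi$, with quota $1$;
\item for each $i$, the curve $e_0+y_i(t)$ with $\ln t$ uniform on $[-\ln T_i,\ln T_i]$, with quota $1$.
\end{itemize}
The functional with $\chi(e_0)=-1$ and $\chi(e_i^\pm)=1$ is positive on all of these vectors, so they represent points of $\R^{2j}$.

A component with quota $r$ receives probability $(r+\lambda)/n$. For large $n$, the total is $j(j+8+9\lambda)/n\le1$, and we add the remainder to $e_1^+$. Since $r+\lambda\le\sqrt n$, Chernoff's bound shows that a component receives fewer sample points than its quota with probability at most $e^{-\lambda^2/(2\sqrt n)}=n^{-9/2}$. So all quotas are met with probability at least $1-1/n$. In that event, choose a sample point $e_0+y_i(t_i)$ on each curve, and let
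$$
q=e_0+\sum_iw_iy_i(t_i).
$$
Note that $\chi(q)>0$.

\emph{The depth of $q$ is at most $\alpha$.} Define $f(e_0)=1$ and $f(e_i^\pm)=-t_i^{\mp1}/(2jw_i)$. Then $f(q)=0$. Since $|f(e_i^\pm)|\le T_i/(2j)$, the functional $f$ is negative at every atom. On the $i$th curve, $f\ge0$ requires $|\ln t-\ln t_i|\le\ln(2jw_i)=\alpha\ln T_i$, which has conditional probability at most $\alpha$.

\emph{The sample depth of $q$ is at least $j/n$.} Suppose that a functional $g$ has $g(q)\ge0$ and is nonnegative at fewer than $j$ sample points. We have $g(z_\xi)=\langle a,\xi\rangle-g(e_0)$, where $a_i^\pm=g(e_i^\pm)/T_i$. By the choice of $\Xi$, this forces $g(e_0)>0$, and we normalize so that $g(e_0)=1$. It then forces $\|a\|_\infty<A$, so $|g(y_l(t_l))|\le2AT_l^2$ for all $l$.

Let $m$ be the least index with $g(e_m^+)\ge0$ or $g(e_m^-)\ge0$, and let $m=j+1$ if there is none. The corresponding atom supplies $j-m+1$ sample points at which $g\ge0$. For $l<m$, we have $g(y_l(t_l))<0$. Hence, for each $i<m$,
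$$
0\le g(q)\le1+w_i\,g(y_i(t_i))+2A\sum_{l\ge m}w_lT_l^2\le w_i\,g(e_0+y_i(t_i)).
$$
This supplies $m-1$ more points, for a total of $j$, which is a contradiction.
\end{example}

The next two examples concern Corollary \ref{cor:lip}. In both, $\alpha\le1/4$ is fixed, $n=Kd$ for a large absolute integer $K$, and probabilistic statements hold with probability tending to $1$ as $d\to\infty$. We use two standard facts (see \cite{Vershynin}). First, the empirical and true measures of all halfspaces differ by $O(K^{-1/2})$. Second, independent standard normal vectors $G_1,\dots,G_k$ satisfy $\sum_i\langle u,G_i\rangle^2\le9\max\{k,d\}$ for all unit vectors $u$.

\begin{observation}\label{obs:mean}
Suppose that, for every unit vector $u$, at least $n/100$ sample points satisfy $\langle u,x\rangle\ge1$. Suppose also that $k$ of the sample points are $\nu G_1,\dots,\nu G_k$, where $\sum_i\langle u,G_i\rangle^2\le9d$ for every unit vector $u$. Then $q=\frac\nu{2k}\sum_iG_i$ satisfies
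$$
n\hd(q;X^{(n)})\ge\min\{n/100,\ k^2/(9\nu^2d)\}.
$$
\end{observation}

Indeed, let $t=\langle u,q\rangle$. If $t\le1$, the first hypothesis applies. Otherwise, the $k$ numbers $\nu\langle u,G_i\rangle$ sum to $2kt$, so those that are at least $t$ sum to at least $kt>k$. By the Cauchy--Schwarz inequality, there are at least $k^2/(9\nu^2d)$ of them.

\begin{example}
Let $X$ be standard normal, and take $\nu=1$ and the first $k=\lfloor d/(10\ln(1/\alpha))\rfloor$ sample points. Then $\|q\|^2=(1+o(1))d/(4k)\ge2\ln(1/\alpha)$, so $\hd(q;X)\le\alpha$. Observation \ref{obs:mean} gives $S_\alpha\ge c/\ln^2(1/\alpha)$ for an absolute constant $c>0$. Thus, even for normal data, no dimension-free bound on $S_\alpha$ can decay like a power of $\alpha$.
\end{example}

\begin{example}
Fix points $z_1,\dots,z_n$ of norm at most $2\sqrt d$ such that, for every unit vector $u$, we have $\sum_l\langle u,z_l\rangle^2\le9n$, and at least $n/10$ of the points satisfy $\langle u,z_l\rangle\ge1$. A typical standard normal sample has these properties. Let $Z$ be $0$ with probability $1/2$ and uniform on the $z_l$ otherwise. Let $G$ be an independent standard normal vector, and put
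$$
X=Z+\nu G,\qquad\nu^{-2}=2\ln(1/\alpha).
$$
Each projection of $X$ has variance at most $11/2$ and density at most $1/(\nu\sqrt{2\pi})$. After standardization, Theorem \ref{thm:lip} therefore applies with $L=1/\nu$. Each halfspace $\{\langle u,x\rangle\ge1\}$ with $\|u\|=1$ has probability at least $1/40$. So Observation \ref{obs:mean} applies to the first $k=\lfloor c_1\nu^2d\rfloor$ sample points with $Z=0$, where $c_1\le1$ is chosen below.

The body $U=\{u:|\langle u,z_l\rangle|\le1\text{ for all }l\}$ lies in the unit ball. We estimate its volume as in \cite{Gluskin}. By \v Sid\'ak's inequality \cite{Sidak}, the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\Pr(G/\sqrt d\in U)\ge3^{-n}$, so $U$ has volume at least $3^{-n}(2\pi/d)^{d/2}$. This is at least the volume of a ball of radius $3^{-K}e^{-1/2}$.

By Urysohn's inequality, the mean width of $U$ is at least that of this ball. Gaussian concentration for the $1$-Lipschitz support function of $U$ then gives $\max_{u\in U}\langle u,G\rangle\ge c_0\sqrt d$, with $c_0>0$ absolute. The point $q$ is distributed as $\nu G/(2\sqrt k)$. So, for $c_1\le c_0^2/16$, some $u\in U$ has $\langle u,q\rangle\ge2$, and
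$$
\hd(q;X)\le\Pr(\langle u,X\rangle\ge2)\le\Pr(\nu\langle u,G\rangle\ge1)\le\alpha .
$$
Observation \ref{obs:mean} now gives $S_\alpha\ge c/\ln(1/\alpha)$. Hence Corollary \ref{cor:lip} is sharp up to a factor of order $\ln\ln(1/\alpha)$, already for $L=\sqrt{2\ln(1/\alpha)}$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The two errors of sample halfspace depth behave differently in high dimensions. A central point can lose all of its depth, but a sufficiently outlying point can gain only about $1/\sqrt n$. With Lipschitz continuity in projection, the meaning of ``sufficiently outlying'' becomes explicit, and the Lipschitz constant enters only through an iterated logarithm.

Our examples show that this constant cannot be removed from Corollary \ref{cor:lip} without adding a term of order $1/\sqrt n$. We have not determined whether such a term suffices. That is, we do not know whether $\E S_\alpha\le h(\alpha)+O(1/\sqrt n)$ holds for all distributions in all dimensions, for some function $h$ that tends to $0$ with $\alpha$.

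\end{document}
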